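# When Can the Critic Be the Explorer? Last-Layer Exploration with Embeddings That Change with the Target

Claude

*Autonomous unpublished manuscript*

## Abstract

Last-layer methods explore by placing a linear-bandit bonus on the embedding of a critic. That embedding changes with the Bellman target, whereas existing analyses of these methods keep it fixed or nearly fixed. We study what follows from their premise alone: each Bellman backup is linear in the $d$-dimensional embedding fitted for its own target, with no relation assumed between different targets.

We prove that this premise suffices for $\widetilde O(H^2d^{3/2}\sqrt M)$ regret over $M$ episodes of length $H$, with no other structural assumption on the environment. More generally, reinforcement learning is sample-efficient whenever each backup, taken separately, lies in a small class of low eluder dimension. This has an unavoidable price. On some instances, every agent needs $2^{\Omega(\min\{d,\sqrt H\})}$ episodes or that many fits of the critic, whatever bonus it uses. The price disappears when the embedding depends analytically on the target, with a controlled radius. Elliptical bonuses computed at a slowly moving anchor then give $\sqrt M$ regret with polynomially many fits.

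## 1 Introduction

The last layer of a value network is a linear model, and uncertainty in linear models is well understood. This observation underlies neural-linear bandits (Riquelme et al., 2018; Xu et al., 2022) and Bayesian deep Q-networks (Azizzadenesheli et al., 2018). CAE (Li, 2025) applies it to general deep reinforcement learning (RL), computing elliptical bonuses from the critic's own embedding. The hope is that the hidden layers supply a good representation, after which exploration is a $d$-dimensional problem.

In a bandit, the network has one function to represent. In RL, it must represent the backup of a value function that changes whenever the agent learns something. Li (2025) reports that the resulting movement of the embedding destabilizes exploration, and analyzes CAE for very wide networks, where the embedding hardly moves.

Outside that regime, neither standard argument applies. A Gram matrix accumulated from old embeddings satisfies the elliptical potential lemma, but need not give valid confidence intervals. A Gram matrix recomputed under the current embedding gives valid intervals, but the potential lemma is lost. Restarting for each target is too expensive: one target at step $h+1$ can generate about $d$ targets at step $h$, and hence $d^H$ in all.

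We ask whether shallow exploration is enough even if the hidden layers do their job perfectly. We assume that the critic supplies a correct embedding for every target, and we allow these embeddings to be unrelated. Our contributions are as follows.

1. **Polynomially many episodes suffice** (Theorem 1). The proof uses one random signed average of the targets to witness many of the agent's mistakes at once. It also covers nonlinear heads.
2. **Polynomially many fits do not suffice** (Theorem 2). No choice of Gram matrix, scaling or sampling rule makes a CAE-type agent efficient under this premise alone.
3. **Analytic dependence on the target restores efficiency** (Theorem 3). The algorithm uses ridge regression and $d\times d$ Gram matrices, and the embedding may move by a constant amount.

We also characterize the exact case: it forces the dynamics to be the sum of a linear MDP and a linear mixture MDP (Proposition 1).

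## 2 Related Work

**Last-layer exploration.** Xu et al. (2022) and Li (2025) work in the neural tangent kernel regime. Ash et al. (2022) and Calvo-Ordoñez et al. (2026) find empirically that last-layer features can explore worse than gradient features. Li et al. (2026) track the features of a ReLU critic on a structured MDP. Representation learning in low-rank MDPs (Mhammedi et al., 2023) assumes that one embedding serves all targets. Golowich et al. (2024) and Rohatgi and Foster (2025) study the limits of regression oracles. Our lower bound concerns an oracle whose answers are valid even off the data distribution.

**General function approximation.** The eluder dimension (Russo and Van Roy, 2013) has entered RL in two main ways. Wang et al. (2020) require a single simple class containing all backups, which extends linear MDPs (Jin et al., 2020). Ayoub et al. (2020) require the backup to be simple as a joint function of state, action and value function, which covers linear mixture MDPs. Either requirement implies ours.

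| Result | Class that must be simple | Linear MDP | Linear mixture |
|---|---|---|---|
| Wang et al. (2020) | backups of all targets, pooled | ✓ | ✗ |
| Ayoub et al. (2020) | backups as functions of $(s,a,V)$ | ✗ | ✓ |
| Theorem 1 | backups of one target at a time | ✓ | ✓ |

Witness rank (Sun et al., 2019), Bellman eluder dimension (Jin et al., 2021), bilinear classes (Du et al., 2021) and the decision-estimation coefficient (Foster et al., 2021) all concern how errors for different value functions or models relate. To our knowledge, it was not known that such joint control follows from a condition on single targets.

**Borrowed techniques.** Algorithm 1 uses the squared-loss tests of Jin et al. (2021). It keeps a policy until its returns refute it, as in Jiang et al. (2017) and Dong et al. (2020). Algorithm 2 uses determinant doubling (Abbasi-Yadkori et al., 2011) and a description-length argument (Dwork et al., 2015). Its anchor is a quantitative version of the maximal-rank argument of Flanders (1962), which also yields Proposition 1. The lower bound combines nearly orthogonal codes (Weisz et al., 2021), the Fourier argument for statistical queries (Blum et al., 1994), and secrets revealed in a fixed order (Woodworth and Srebro, 2016).

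## 3 Methodology

We write $z=(s,a)$, $\|x\|_A^2=x^\top Ax$, and $\|f\|_\nu^2=\int f^2\,d\nu$ for a finite measure $\nu$. The operator $\mathrm{clip}$ truncates to $[0,1]$, and $\widetilde O$ hides logarithmic factors.

### 3.1 Preliminary

We consider an episodic MDP with horizon $H$ and initial state $s_1$. The state and action sets are finite, and no bound depends on their sizes. At step $h$, the reward and next state $(r,s')$ are drawn from $P_h(\cdot\mid z)$. Rewards are nonnegative, and from any state the remaining rewards sum to at most 1.

A **target** is a function $y(r,s')=cr+V(s')$ with $|c|\le1$ and $\|V\|_\infty\le1$. Its **backup** is

$$(T_hy)(z)=\mathbb E\,[\,y(r,s')\mid z\,].$$

The targets form a symmetric convex set, and $T_h$ is linear.

Training the hidden layers on a target is called a **fit**. Given $(h,y)$, a fit returns an embedding $\phi_{h,y}$ in which $T_hy$ is approximately linear. It does not return the linear head, which must be learned from episodes. More generally, a fit may return a class $\mathcal F_h(y)$ of candidate backups. The map from targets to answers is fixed, may depend on the MDP, and is accessible only through fits. We count fits and episodes separately.

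### 3.2 Mixed Targets

Candidates for different targets can be checked against one another, because the backup of an average is the average of the backups.

Set $\mathcal V_{H+1}=\{0\}$ and, for $h=H,\dots,1$,

$$\mathcal Y_h=\{r+V:V\in\mathcal V_{h+1}\},\qquad \mathcal V_h=\{\mathrm{clip}\max_af(\cdot,a):y\in\mathcal Y_h,\ f\in\mathcal F_h(y)\}.$$

A **table** at step $h$ selects a candidate $g(y)\in\mathcal F_h(y)$ for every $y\in\mathcal Y_h$. Given parameters $n$ and $\zeta$, a table is **coherent** if, for all $y_1,\dots,y_n\in\mathcal Y_h$ and $\sigma\in\{\pm1\}^n$,

$$\min_{f\in\mathcal F_h(\bar y)}\Big\|f-\frac1n\sum_j\sigma_jg(y_j)\Big\|_\infty\le2\zeta,\qquad\text{where }\bar y=\frac1n\sum_j\sigma_jy_j. \tag{1}$$

Let $L_{h,y}(f)=\sum_i\big(f(z_h^i)-y(r_h^i,s_{h+1}^i)\big)^2$, summed over past episodes. A coherent table is **plausible** if, for every $y\in\mathcal Y_h$,

$$L_{h,y}(g(y))\le\min_{f\in\mathcal F_h(y)}L_{h,y}(f)+\beta .$$

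**Algorithm 1 (Mixed targets).** Input: $n,\zeta,\beta,\Gamma$. First fit every target in each $\mathcal Y_h$ and every average $\bar y$ in (1). Then repeat the following epoch.

1. Choose plausible tables $g_1,\dots,g_H$ maximizing $v=V_1(s_1)$, where $V_{H+1}=0$, $Q_h=g_h(r+V_{h+1})$ and $V_h=\mathrm{clip}\max_aQ_h(\cdot,a)$.
2. Play the greedy policy for $Q$, observing returns $G_1,G_2,\dots$. End the epoch at the first $m$ with $\sum_{i\le m}(v-G_i)>\Gamma\sqrt m$.

### 3.3 The Anchored Critic

Algorithm 1 makes exponentially many fits. Our second method keeps one **anchor** $u_h$ per step, which is a target whose embedding has a large Gram determinant. To back up a new target $y$, it moves slightly from the anchor toward $y$ and extrapolates:

$$w=(1-\eta)u_h+\eta y,\qquad T_hy=\frac{T_hw-(1-\eta)T_hu_h}{\eta}. \tag{2}$$

Using all past episodes, define

$$A_h(y)=I+\sum_i\phi_{h,y}(z_h^i)\phi_{h,y}(z_h^i)^\top,\qquad \hat\theta_h(y)=A_h(y)^{-1}\sum_i\phi_{h,y}(z_h^i)\,y(r_h^i,s_{h+1}^i).$$

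Round the entries of $A_h(y)$ to multiples of $1/d$ and those of $\hat\theta_h(y)$ to multiples of $1/(dM)$, obtaining $\tilde A$ and $\tilde\theta$. The estimate and bonus are

$$q_h(y)=\tilde\theta^\top\phi_{h,y},\qquad b_h(y)=\alpha\|\phi_{h,y}\|_{\tilde A^{-1}}+\zeta .$$

**Algorithm 2 (Anchored critic).** Input: $\alpha,\eta,\zeta$. Set all $u_h=0$ and $V_{H+1}=0$. Repeat the following epoch.

1. For $h=H,\dots,1$, let $y_h=r+V_{h+1}$, and:
   - While some $t\in\{\eta,2\eta,\dots,1\}$ satisfies $\det A_h((1-t)u_h+ty_h)>2\det A_h(u_h)$, replace $u_h$ by $(1-t)u_h+ty_h$.
   - Set $w_h=(1-\eta)u_h+\eta y_h$.
   - Set $Q_h=\big[q_h(w_h)-(1-\eta)q_h(u_h)+b_h(w_h)+b_h(u_h)\big]/\eta$ and $V_h=\mathrm{clip}\max_aQ_h(\cdot,a)$.
2. Play the greedy policy for $Q$ until, for some $h$ and $y\in\{u_h,w_h\}$, $\det A_h(y)$ is at least four times its value at the start of the epoch. For one such pair, set $u_h=y$.

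## 4 Theoretical Analysis

**Definition 1.** If $\pi_m$ is the policy played in episode $m$, the regret is $\mathrm R_M=\sum_{m\le M}\big(V_1^*(s_1)-V_1^{\pi_m}(s_1)\big)$.

Throughout, $\zeta\ge0$ and $B,D,N\ge1$. The first assumption is what a last-layer confidence interval presupposes.

**Assumption 1 (Linear head).** For all $h$ and $y$, the embedding $\phi_{h,y}$ takes values in the unit ball of $\mathbb R^d$. Moreover, $\|T_hy-\theta^\top\phi_{h,y}\|_\infty\le\zeta$ for some $\theta=\theta_{h,y}$ with $\|\theta\|_2\le B$.

A class $\mathcal F$ has eluder dimension at most $D$ if the following holds for each $\epsilon\ge1/M$. Any sequence $(z_t,e_t)$ with $e_t\in\mathcal F-\mathcal F$, $|e_t(z_t)|>\epsilon$ and $\sum_{s<t}e_t(z_s)^2\le\epsilon^2$ has length at most $D$.

**Assumption 2 (General head).** For all $h$ and $y$, the class $\mathcal F_h(y)$ consists of at most $e^N$ functions with values in $[-4,4]$. It has eluder dimension at most $D$ and contains a function within $\zeta$ of $T_hy$ in sup norm.

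Assumption 1 with $\zeta\le1$ implies Assumption 2 with error $\zeta+1/M$. To see this, take a $1/M$-net of heads and discard the functions that leave $[-4,4]$. Then $N$ and $D$ are $O(d\log(1+BM))$, the latter by Russo and Van Roy (2013).

**Theorem 1.** Suppose Assumption 2 holds and $\delta\in(0,1)$. Set

$$n=72D\lceil\log_28M\rceil,\quad \iota=200\Big(HN+\log\frac{4HM^2}{\delta}\Big),\quad \beta=2\iota+2n\zeta^2M,\quad \Gamma=11H\sqrt{n\beta}.$$

With probability at least $1-\delta$, Algorithm 1 uses at most $Hn$ policies, and

$$\mathrm R_M\le22H^{3/2}n\sqrt{\beta M}+H\zeta M=\widetilde O\big(H^2D\sqrt{NM}+(HD)^{3/2}\zeta M\big).$$

In particular, under Assumption 1, $\mathrm R_M=\widetilde O\big(H^2d^{3/2}\sqrt M+(Hd)^{3/2}\zeta M\big)$.

The bound does not involve the size of the network or the distance its embedding moves. It applies to any class of models, by letting $\mathcal F_h(y)$ be a net of their backups of $y$.

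The gain over earlier eluder conditions can be arbitrarily large. Consider $P(\cdot\mid z)=\frac12\delta_{\tau(z)}+\frac12\mu$, where $\tau$ is a known map onto $S$ states and $\mu$ is an unknown distribution. The backup of each value function is known up to a constant, so $D$ and $N$ are $\widetilde O(1)$. Indicator value functions show that both the pooled and the joint eluder dimensions are at least $S-1$.

Algorithm 1 makes $\exp(\widetilde O(HDN))$ fits. A superpolynomial number is necessary.

**Theorem 2.** For every integer $b\ge3$, there is a distribution over MDPs and fit maps satisfying Assumption 1 with

$$d=O(b),\qquad H=8b^2+1,\qquad B=5,\qquad \zeta=2^{-8b},$$

on which every agent making at most $2^b$ fits has $\mathbb E\,\mathrm R_M\ge0.9M$ for all $M<2^b$.

The agent may choose targets adaptively, read entire embeddings, and compute without limit. An agent that refits once per step, as CAE does, is covered for $M<2^b/H$. On the same instances and range of $M$, Algorithm 1 has regret $\mathrm{poly}(b)\sqrt M$. Additional fits can therefore save a superpolynomial number of episodes.

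An efficient method thus needs a further assumption.

**Assumption 3 (Degree $p\ge1$).** For all $h,y,y'$ and $z$, there is a polynomial $t\mapsto\psi_t(z)\in\mathbb R^d$ of degree at most $p$ with $\|\phi_{h,(1-t)y+ty'}(z)-\psi_t(z)\|_2\le1/(30M)$ on $[0,1]$.

Linear MDPs, linear mixture MDPs and their sums have $p=1$. Suppose instead that $t\mapsto\phi_{h,(1-t)y+ty'}(z)$ extends holomorphically to distance $1/L$ from $[0,1]$, where $L\ge1$, with norm at most 2. Chebyshev truncation then gives $p=O(L\log(2LM))$ (Trefethen, 2013, Theorem 8.2). Nothing is assumed about how the head varies.

**Theorem 3.** Suppose Assumptions 1 and 3 hold. Let $\eta=1/(160d^2p^2)$, and let $\alpha$ be given by (7). Algorithm 2 makes $\widetilde O(p^2d^3H^2)$ fits, and with probability at least $1-\delta$,

$$\mathrm R_M=\widetilde O\Big(p^2d^{5/2}H^{3/2}\big[(Hd^{3/2}+B)\sqrt M+\zeta M\big]\Big).$$

Apart from fitting, evaluating embeddings and maximizing over actions, Algorithm 2 runs in polynomial time.

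Finally, we identify the environments that one fit map can serve exactly.

**Proposition 1.** Fix $h$ and a fit map. Let $\mathcal P$ be the set of one-step laws for which Assumption 1 holds with $\zeta=0$. There are $k\le d$ laws $P^1,\dots,P^k\in\mathcal P$ and a single map $\psi$ into $\mathbb R^k$ such that every $P\in\mathcal P$ satisfies

$$T^Py=\sum_{i\le k}\lambda_i\,T^{P^i}y+\psi^\top\mu(y)\quad\text{for all }y,$$

for some $\lambda\in\mathbb R^k$ and some linear map $\mu$.

The two terms are a linear mixture MDP and a linear MDP, with signed coefficients. The proposition gives no control of norms and does not cover $\zeta>0$ or nonlinear heads, so Theorem 1 needs a separate proof.

## 5 Conclusion

A correct low-dimensional embedding for each Bellman target is enough for sample-efficient exploration, however the embedding changes. Using it can require superpolynomially many fits. When the embedding varies analytically with the target, an anchor and ordinary elliptical bonuses suffice. The efficiency of a critic as an explorer therefore depends on how its embeddings for different targets relate, as well as on the accuracy of each.

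## Appendix A. Proof of Theorem 1

**Concentration.** There are at most $He^{HN}$ triples $(h,y,f)$ with $y\in\mathcal Y_h$ and $f\in\mathcal F_h(y)$, all fixed before interaction. For one triple, let $X_i$ be the contribution of episode $i$ to $L_{h,y}(f)-L_{h,y}(T_hy)$. Given earlier episodes, $X_i$ has mean $\xi_i=\mathbb E_{\pi_i}(f-T_hy)(z_h)^2$. It also satisfies $|X_i|\le60$ and has second moment at most $100\xi_i$.

Freedman's inequality states that a martingale with increments bounded by $1/\lambda$ stays below $\lambda\sum_i\mathrm{Var}_i+\lambda^{-1}\log(1/\delta')$ with probability at least $1-\delta'$. Apply it in both directions with $\lambda=1/200$, and write $\mathcal E(f)=\sum_i\xi_i$. With probability at least $1-\delta/2$, for all triples and at all times,

$$\tfrac12\mathcal E(f)-\iota\le L_{h,y}(f)-L_{h,y}(T_hy)\le\tfrac32\mathcal E(f)+\iota. \tag{3}$$

For an epoch with policy $\pi$ and predicted value $v$, put $\Delta=v-V_1^\pi(s_1)$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta/2$, for all epochs and all $m$,

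$$\Big|\sum_{i\le m}(v-G_i)-m\Delta\Big|\le\sqrt{m\iota}. \tag{4}$$

Assume (3) and (4) from now on.

**Optimism.** Let $g_h^*(y)\in\mathcal F_h(y)$ be within $\zeta$ of $T_hy$. By linearity, $\frac1n\sum_j\sigma_jg_h^*(y_j)$ is within $\zeta$ of $T_h\bar y$, so $g_h^*$ is coherent. By (3), its loss exceeds the minimum by at most $\frac32\zeta^2M+2\iota\le\beta$, so it is plausible. Backward induction with these tables gives a value within $H\zeta$ of $V_1^*(s_1)$. Hence $v\ge V_1^*(s_1)-H\zeta$ in every epoch.

Inequality (3) also shows that every plausible table satisfies

$$\mathcal E(g(y))\le2\big(\beta+\tfrac32\zeta^2M+2\iota\big)\le4\beta\quad\text{for all }y\in\mathcal Y_h. \tag{5}$$

**Number of epochs.** Consider an epoch that ends by the stopping rule after $m$ episodes. Let $y_h=r+V_{h+1}$, and let $\nu_h$ be $m$ times the law of $z_h$ under $\pi$. Since $V_h^\pi\in[0,1]$, clipping cannot increase $|V_h-V_h^\pi|$. Unrolling the Bellman equation therefore gives

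$$\sqrt m\,\Delta\le\sqrt m\sum_h\mathbb E_\pi\big|g_h(y_h)-T_hy_h\big|(z_h)\le\sum_h\|g_h(y_h)-T_hy_h\|_{\nu_h}.$$

By (4), the left side is at least $\Gamma-\sqrt\iota\ge10H\sqrt{n\beta}$. So some step $h$ has $\|g_h(y_h)-T_hy_h\|_{\nu_h}^2\ge100n\beta$. Assign the epoch to that step.

If $n$ epochs were assigned to one step, then $n\le M$, and together with (5) they would contradict Lemma 1. Including the last epoch, there are therefore at most $H(n-1)+1\le Hn$ epochs.

**Regret.** In any epoch of length $m$, the stopping rule and (4) give

$$m\Delta\le\Gamma\sqrt{m-1}+1+\sqrt{m\iota}\le2\Gamma\sqrt m.$$

By optimism and the Cauchy–Schwarz inequality, $\mathrm R_M\le2\Gamma\sqrt{HnM}+H\zeta M$. ∎

## Appendix B. Lemmas

**Lemma 1 (Mixing targets).** Fix $h$, take $n$ and $\beta$ as in Theorem 1, and suppose $n\le M$. There are no coherent tables $g^1,\dots,g^n$, targets $y^1,\dots,y^n\in\mathcal Y_h$, and measures $\nu^1,\dots,\nu^n$ of total mass at most $M$ such that, for all $t$ and $j$,

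$$\sum_{s<t}\|g^t(y^j)-T_hy^j\|_{\nu^s}^2\le4\beta,\qquad \|g^t(y^t)-T_hy^t\|_{\nu^t}^2\ge100n\beta .$$

*Proof.* Suppose they exist, and write $\nu^{<t}=\sum_{s<t}\nu^s$. Draw independent uniform signs $\sigma_j$ and set

$$W_t=\sum_{j\le n}\sigma_j\big(g^t(y^j)-T_hy^j\big).$$

Cross terms vanish in expectation, so $\mathbb E\|W_t\|_{\nu^{<t}}^2\le4n\beta$. Thus $\|W_t\|_{\nu^{<t}}\le4\sqrt{n\beta}$ with probability at least $3/4$.

Next, condition on every sign except $\sigma_t$. Since $\max\{\|a+b\|,\|a-b\|\}\ge\|b\|$, we have $\|W_t\|_{\nu^t}\ge10\sqrt{n\beta}$ with probability at least $1/2$.

Hence some choice of signs satisfies both inequalities for at least $n/4$ indices $t$. Fix that choice and let $\bar y=\frac1n\sum_j\sigma_jy^j$. This one target will serve for all those indices.

By coherence, some $f_t\in\mathcal F_h(\bar y)$ is within $2\zeta$ of $\frac1n\sum_j\sigma_jg^t(y^j)$. Let $f^*\in\mathcal F_h(\bar y)$ be within $\zeta$ of $T_h\bar y$, and put $e_t=f_t-f^*$. Then $\|ne_t-W_t\|_\infty\le3n\zeta$, and $3n\zeta\sqrt M\le3\sqrt{n\beta}$. For the selected indices,

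$$\|e_t\|_{\nu^{<t}}\le7\sqrt{\beta/n}\le\|e_t\|_{\nu^t}.$$

Lemma 2, applied to the single class $\mathcal F_h(\bar y)$, gives $n/4\le1+16D\lceil\log_28M\rceil$. This contradicts the choice of $n$. ∎

The next lemma is a version, for measures, of the counting argument of Russo and Van Roy (2013).

**Lemma 2.** Let $\mathcal F$ have values in $[-4,4]$ and eluder dimension at most $D$. Let $e_1,\dots,e_m\in\mathcal F-\mathcal F$, let $\nu^1,\dots,\nu^m$ have total mass at most $M$, and let $\rho^2\ge1/M$. If $\|e_t\|_{\nu^{<t}}\le\rho\le\|e_t\|_{\nu^t}$ for all $t$, then $m\le1+16D\lceil\log_28M\rceil$.

*Proof.* Scale each $\nu^t$ down so that $\|e_t\|_{\nu^t}=\rho$. The hypotheses still hold.

Fix $\epsilon\ge1/M$. Let $\omega_t$ be the $\nu^t$-mass of the band $\{\epsilon<|e_t|\le2\epsilon\}$, so that $\omega_t\le\rho^2/\epsilon^2$. Independently for each $t$, select $t$ with probability $\omega_t\epsilon^2/(2\rho^2)$. If $t$ is selected, draw $z_t$ from $\nu^t$ conditioned on its band.

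The sum of $e_t(z_s)^2$ over selected $s<t$ has mean at most $\epsilon^2/2$. It is therefore at most $\epsilon^2$ with probability at least $1/2$, independently of whether $t$ is selected. The selected indices with this property form an eluder sequence, so there are at most $D$ of them. Taking expectations gives $\sum_t\omega_t\le4D\rho^2/\epsilon^2$.

These bands thus contribute at most $16D\rho^2$ to $\sum_t\|e_t\|_{\nu^t}^2=m\rho^2$. The range $(1/M,8]$ is covered by $\lceil\log_28M\rceil$ dyadic bands. Values of magnitude at most $1/M$ contribute at most $1/M\le\rho^2$. Summing proves the claim. ∎

## Appendix C. Proof of Theorem 2

The construction forces the agent to advance a $b$-bit counter one unit per episode.

Put $k=8b$ and $q=2^{4k}$. Fix unit vectors $v_1,\dots,v_q$ in dimension $O(k)$ with pairwise inner products in $[0,1/2]$. For example, take normalized one-hot encodings of random words of length $\lceil16\ln q\rceil$ over four letters. Hoeffding's inequality and a union bound show that this succeeds with positive probability.

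### C.1 The environment

After an initial step come $b$ stages of $k$ steps each. A step in stage $i$ has **levels** $0,\dots,2^{b-i+1}$. Each positive level $\ell$ of each such step has its own independent uniform **secret** $w_\ell\in[q]^k$. We omit the step from the notation.

A state consists of one binary $k\times q$ matrix $x_\ell$ for each positive level. Define

$$\chi_\ell(x)=\prod_{t\le k}x_\ell\big(t,w_\ell(t)\big).$$

To draw a state at level $\ell$, draw all bits uniformly, and then set to 1 the bits appearing in $\chi_1,\dots,\chi_\ell$. The agent sees the state but is not told its level.

An action is a list $a=(a_\ell)_{\ell\le2^b}$ with $a_\ell\in[q]^k$. The $j$-th **gate** of a step is

$$\gamma_j(x,a)=\chi_{2j-1}(x)\cdot x_{2j}\big(1,a_j(1)\big)\cdot\big\langle v_{a_j(1)},v_{w_{2j}(1)}\big\rangle\in[0,1].$$

Every step has one test $\tau_\ell(z)\in[0,1]$ for each positive level of the next step. The next level is at least $\ell$ with probability $\prod_{j\le\ell}\tau_j(z)$, and the next state is drawn at that level. The tests are:

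- **Initial step:** $\tau_\ell=\mathbf 1\{a_\ell=w_\ell\}$, using the secrets of the next step.
- **First $k-1$ steps of a stage:** $\tau_{2j-1}=\gamma_j$ and $\tau_{2j}=\chi_{2j}$.
- **Last step of a stage:** $\tau_j=\gamma_j$.

After stage $b$, the level is 0 or 1. It is paid as the only reward, and the state is terminal. An agent that knows all secrets passes every test, so $V_1^*(s_1)=1$.

### C.2 The fit map

For a target $y$, let $\bar y_\ell$ be its mean when the next level is $\ell$. Then

$$T_hy=\bar y_0+\sum_{\ell\ge1}(\bar y_\ell-\bar y_{\ell-1})\prod_{j\le\ell}\tau_j. \tag{6}$$

Call $\ell$ **visible** if $|\bar y_\ell-\bar y_{\ell-1}|>\zeta2^{-b}$. Let $\kappa$ be the largest visible level, or 0 if there is none. Truncating (6) after term $\kappa$ changes it by at most $\zeta$.

If $\kappa\ge1$ and $\tau_\kappa$ is a gate $\gamma_j$, the truncated sum has the form

$$f_0+f_1\big\langle v_{a_j(1)},v_{w_{2j}(1)}\big\rangle,$$

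where $f_0$ is the sum through term $\kappa-1$, and $|f_0|,|f_1|\le2$. The fit returns $\phi=(f_0,\ f_1v_{a_j(1)})/3$, whose head is $3(1,v_{w_{2j}(1)})$.

Otherwise, the fit returns the truncated sum divided by 3, padded with zeros. In both cases, Assumption 1 holds with $d=O(b)$ and $B=5$.

### C.3 An idealized interaction

For $0\le e<2^b$, let $\lambda_i(e)=\lfloor e/2^{i-1}\rfloor$. Let $\Sigma_e$ consist of the secrets of levels at most $\lambda_i(e)+1$, at every step of every stage $i$. These sets increase with $e$. Phase 0 begins at the start. For $e\ge1$, phase $e$ begins just after the agent chooses the first action of episode $e$.

The idealized interaction makes two changes during phase $e$.

1. Levels in stage $i$ are capped at $\lambda_i(e)$, and the reward is capped at $\lambda_{b+1}(e)=0$.
2. If the step following a fitted step lies in stage $i$, the fit computes $\kappa$ using only levels at most $\lambda_i(e)+1$. The terminal outcome counts as stage $b+1$.

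We claim that phase $e$ then uses no secret outside $\Sigma_e$. Write $\lambda_i=\lambda_i(e)$.

For transitions, a capped level depends only on the tests up to the cap. At the initial step, these use secrets of levels at most $\lambda_1$. Within stage $i$, they use levels at most $\lambda_i+1$. At its last step, they use levels at most $2\lambda_{i+1}\le\lambda_i$. Drawing the next state uses only secrets up to its level.

For fits, the required means $\bar y_\ell$ use only $\Sigma_e$. At the initial step and within a stage, the returned embedding uses secrets of levels at most $\kappa$. This is because the only later secret in the truncated sum is placed in the head. At the last step of stage $i$, it uses levels at most $2\kappa-1\le2\lambda_{i+1}+1\le\lambda_i+1$.

This proves the claim. Throughout phase $e$, the secrets outside $\Sigma_e$ are therefore uniform and independent of $\Sigma_e$ and the agent's view.

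### C.4 Coupling

Run the real and idealized interactions with the same randomness. They agree until a cap is exceeded or a fit ignores a visible level. We bound both events in the idealized interaction.

**Fits.** Consider a fitted target $y=cr+V$ and a level $\ell$ whose secret is outside $\Sigma_e$. The reward at this step is zero. Condition on $y$ and the secrets of lower levels.

To pass from level $\ell-1$ to level $\ell$, set $k$ bits to 1, one at a time. Each lies at an independent uniform position in a row of $q$ uniform bits. Setting it changes the mean of $V$ by a degree-one Fourier coefficient of a function bounded by 1. By Parseval's identity, this change has expected magnitude at most $q^{-1/2}$. Hence

$$\mathbb E|\bar y_\ell-\bar y_{\ell-1}|\le kq^{-1/2}.$$

Apply Markov's inequality and a union bound over $2^b$ levels and $2^b$ fits. A visible level is ignored with probability at most $2^{3b}kq^{-1/2}/\zeta=k2^{3b-k}$.

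**Initial steps.** Exceeding the cap in episode $e$ requires $a_{e+1}=w_{e+1}$. The action was chosen in phase $e-1$, and this secret is outside $\Sigma_{e-1}$. The probability is at most $q^{-k}$.

**Other steps.** Call a state drawn at level $\ell$ *lucky* if $\chi_{\ell+1}$ or $\chi_{\ell+2}$ exists and equals 1. This has probability at most $2^{1-k}$.

Without lucky states, the level cannot increase within a stage, and the last step takes level $\ell$ to at most $\lceil\ell/2\rceil$. A cap can then be exceeded only at the end of a stage $i$ with $\lambda_i=2j-1$ odd. For this, the level must equal $2j-1$ throughout the stage, and gate $j$ must be passed at all $k$ steps.

At each such step, $x_{2j}$ is freshly uniform. With probability $1/2$, its bit $x_{2j}(1,w_{2j}(1))$ is zero, in which case every action has $\gamma_j\le1/2$. Even given all secrets and the past, the gate is therefore passed with probability at most $3/4$. Passing all $k$ times has probability at most $(3/4)^k$.

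Over fewer than $2^b$ episodes, the interactions thus differ with probability at most

$$k2^{3b-k}+2^b\big(q^{-k}+H2^{1-k}+b(3/4)^k\big),$$

which is below $0.1$ for $k=8b$ and $b\ge3$. The idealized interaction pays no reward. The real expected total reward is therefore at most $0.1M$, and $\mathbb E\,\mathrm R_M\ge0.9M$. ∎

## Appendix D. Proof of Theorem 3

**A small move preserves the determinant.** We first show that, when the while loop ends,

$$\det A_h(w_h)\ge\tfrac12\det A_h(u_h).$$

Let $F(t)=\det A_h((1-t)u_h+ty_h)$. Let $G(t)$ be the same determinant with the embedding replaced by $\psi_t$ from Assumption 3. Both matrices dominate $I$, and they differ by at most $3M/(30M)=0.1$ in nuclear norm. Hence $|\log F-\log G|\le0.1$.

The function $G$ is a positive polynomial of degree at most $2dp$. Markov's inequality for polynomials gives $|G'|\le2(2dp)^2\max G$ on $[0,1]$. So $G$ changes by at most $\frac1{20}\max G$ over any interval of length $\eta$.

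When the loop ends, $F\le2F(0)$ on the grid. Consequently $\max G\le\frac{20}{19}\cdot2e^{0.1}F(0)\le2.4F(0)$, and

$$F(\eta)\ge e^{-0.1}\big(e^{-0.1}-0.12\big)F(0)\ge\tfrac12F(0).$$

**Number of epochs and fits.** Track $\prod_h\det A_h(u_h)$. New data cannot decrease it. Each move in the while loop doubles it. Each completed epoch also at least doubles it, because the new anchor's determinant has quadrupled from at least half that of the old anchor.

The product lies between 1 and $(1+M)^{Hd}$. Thus moves and completed epochs together number at most $E=\lceil Hd\log_2(1+M)\rceil$. There are at most $H(E+1)+E$ scans of the grid, each requiring $O(1/\eta)$ fits. This proves the bound on fits. All these counts are deterministic.

**Confidence intervals.** Given the fit map, every target formed by the algorithm is determined by a transcript. The transcript lists the while-loop decisions, the anchor replacements, and the rounded heads and matrices.

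Unrounded entries have magnitude at most $2M+1$. The transcript therefore has $O(EHd^2\log(2dpHM))$ bits. So every target that can arise belongs to a fixed set $\mathcal U$ with $\log|\mathcal U|\le\Lambda$, where

$$\Lambda=C\,EHd^2\log(2dpHM)=\widetilde O(H^2d^3)$$

and $C$ is an absolute constant.

For fixed $h$ and $y$, the noise $\varepsilon_i=y(r_h^i,s_{h+1}^i)-T_hy(z_h^i)$ is conditionally 2-sub-Gaussian. Theorem 1 of Abbasi-Yadkori et al. (2011) gives, with probability at least $1-\delta'$ and at all times,

$$\Big\|\sum_i\phi_{h,y}(z_h^i)\varepsilon_i\Big\|_{A_h(y)^{-1}}^2\le4\log\det A_h(y)+8\log(1/\delta').$$

Take $\delta'=\delta/(2He^\Lambda)$ and a union bound, and set

$$\alpha=4\sqrt{d\log(1+M)+2\Lambda+2\log(2H/\delta)}+2\big(B+\zeta\sqrt M+1\big). \tag{7}$$

Regularization, misspecification and rounding contribute at most $B$, $\zeta\sqrt M$ and $1$ to $\|\tilde\theta-\theta_{h,y}\|_{A_h(y)}$. Hence this norm is at most $\alpha/2$. Rounding also gives $\frac12A_h(y)\preceq\tilde A\preceq\frac32A_h(y)$. Therefore $|q_h(y)-T_hy|\le b_h(y)$ pointwise, and (2) yields

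$$0\le Q_h-T_hy_h\le\frac2\eta\big(b_h(u_h)+b_h(w_h)\big). \tag{8}$$

**Regret.** The left inequality of (8) gives $V_h\ge V_h^*$ by induction, and also $Q_h\ge0$. Unroll the right inequality along the observed trajectories and apply Azuma's inequality. Outside a further event of probability $\delta/2$,

$$\mathrm R_M\le\frac2\eta\sum_{m,h}\big(b_h(u_h)+b_h(w_h)\big)(z_h^m)+O\big(\sqrt{HM\log(2/\delta)}\big).$$

Fix an epoch, a step and $y\in\{u_h,w_h\}$. Let $A$ and $A'$ be the Gram matrices at the start and end of the epoch. Before the last episode, the determinant has grown by a factor below 4, and one episode at most doubles it. Thus

$$\sum_{m\text{ in the epoch}}\|\phi_{h,y}(z_h^m)\|_{A^{-1}}^2=\mathrm{tr}\big(A^{-1}(A'-A)\big)\le\frac{\det A'}{\det A}-1\le7 .$$

By the Cauchy–Schwarz inequality over at most $E+1$ epochs,

$$\mathrm R_M=O\Big(\frac H\eta\big(\alpha\sqrt{EM}+\zeta M\big)\Big).$$

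Substituting $\eta$, $E$ and $\alpha$ completes the proof. ∎

## Appendix E. Proof of Proposition 1

Let $\mathcal T$ be the span of the operators $T^P$ with $P\in\mathcal P$, acting on the span of the targets. By Assumption 1 and rescaling, $\mathcal Ty=\{Ty:T\in\mathcal T\}$ has dimension at most $d$ for every $y$.

Choose $y_0$ maximizing this dimension, and call the maximum $k$. Choose $P^1,\dots,P^k\in\mathcal P$ so that the functions $\psi_i=T^{P^i}y_0$ form a basis of $\mathcal Ty_0$.

For $P\in\mathcal P$, choose $\lambda$ so that $S=T^P-\sum_i\lambda_iT^{P^i}$ satisfies $Sy_0=0$. Suppose that $Sy\notin\mathrm{span}(\psi_1,\dots,\psi_k)$ for some $y$. Then, for small $t\ne0$, the $k+1$ functions

$$T^{P^1}(y_0+ty),\ \dots,\ T^{P^k}(y_0+ty),\qquad t^{-1}S(y_0+ty)=Sy$$

are linearly independent and lie in $\mathcal T(y_0+ty)$. This contradicts the maximality of $k$. Hence $Sy=\psi^\top\mu(y)$ for a linear map $\mu$. ∎

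## Appendix F. Limitations

The fit map idealizes representation learning. We do not prove that gradient descent produces embeddings that are valid away from the data, and the map is not updated with online samples. The upper bounds have the optimal $\sqrt M$ rate, but their other factors exceed those known for linear MDPs and linear mixtures separately. The lower bound uses very large state and action sets, and an exponentially small but nonzero $\zeta$. We do not know whether Lipschitz dependence on the target can replace Assumption 3.
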